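# A Sharp Three-Halves Law for Energy Growth in the Hybridizable Neural Time Integrator

Claude

*Autonomous unpublished manuscript*

## Abstract

The mixed finite element integrator of Kinch et al. conserves an energy in which the potential is replaced by a Stieltjes sum along the computed path. We determine how fast the true energy can grow when the potential is strongly convex with Lipschitz gradient, for fixed curvature bounds and all sufficiently small cell sizes $h$. For a scalar state, the logarithm of the energy changes by at most $C(ht^{2/3}+h^{3/2}t)$ in time $t$, which improves on the standard bound $Cht$. The rate $h^{3/2}$ is attained. For each small $h$ we construct a smooth potential in the class, depending on $h$, and a rollout whose energy is at least a constant times $\exp(ch^{3/2}t)$ for all time. In two or more dimensions the sharp rate is of order $h$. The same results hold for the Störmer–Verlet and implicit midpoint methods.

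## 1 Introduction

Kinch et al. [1] place a learned force inside a mixed finite element discretization of time, with the aim of keeping long rollouts stable. For potential forces, their guarantee is a balance between kinetic energy and a discrete Stieltjes integral [1, Theorem 2]. The Stieltjes sum depends on the path, so the balance does not bound the state. We ask for the best bound on the true energy. We assume a strongly convex potential and bound only the first derivative of the force, which is the regularity used in the gradient analysis of [1].

For a fixed analytic potential, backward error analysis shows that symplectic integrators nearly conserve energy on compact sets for exponentially long times [2, 3]. This theory needs bounds on higher derivatives. With only a Lipschitz force, one step changes the energy by a relative amount $O(h^2)$, as one sees from the one-step identity in [4, Lemma 3.5]. Summing over steps bounds the exponential growth rate by $O(h)$. We know of no better general bound.

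Growth does occur. In one dimension, a force with two slopes turns the Verlet recurrence into a piecewise-linear map of the kind studied by Lagarias and Rains [5], which can have expanding rays. Bou-Rabee [6, Section 7] makes this quantitative at a prescribed step size. Such forces give a rate of at most $O(h^2)$ (Remark 3). For the heavy-ball method, a damped Verlet recurrence, Goujaud, Taylor and Dieuleveut [7] construct planar cycles, and Fotopoulos et al. [8] project them onto a line. Pasechnyuk-Vilensky and Takáč [9] use spirals to determine rates that are uniform over all dimensions. These results leave the scalar growth rate undetermined between $h^2$ and $h$.

We prove that the scalar rate is $h^{3/2}$, by giving both a new upper bound (Theorem 2) and a new example (Theorem 3). In higher dimensions the rate is $h$ (Theorem 4). Thus spirals, unlike cycles, cannot be moved to one dimension without loss.

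Several tools are borrowed. The reduction to Verlet is the equivalence described by Skeel, Zhang and Schlick [10]. The upper bound uses Hörmander's $TT^*$ argument for oscillatory integrals [11]. The scalar example uses resonant averaging of a kicked oscillator, as in the theory of stochastic webs [12]. The planar example is a simple variant of those in [7, 9]. The exponent $3/2$ also appears in the finite-time accuracy of randomized integrators for Lipschitz forces [13]. Here the grid is deterministic and the upper bound holds for every initial condition.

## 2 Results

Fix curvature bounds $0<m<L$. The table gives the worst case over potentials and initial data as $h\to0$, up to constants depending on $m$ and $L$. Section 4 contains the precise statements and Appendix C the proofs.

| State dimension | Exponential growth rate | Shortest doubling time | Cells needed to exclude doubling up to a large time $T$ |
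|---|---|---|---|
| $d=1$ | $h^{3/2}$ | $h^{-3/2}$ | $T^{5/3}$ |
| $d\ge2$ | $h$ | $h^{-1}$ | $T^2$ |

### 2.1 Scalar rollouts gain half an order

The energy error over a half-period is controlled by a trapezoidal quadrature error along an exact trajectory. The direct bound on this error is $O(h)$. We show that its root mean square over energy levels is $O(h^{3/2})$, even if the time grid is shifted in the worst way at each level. A scalar rollout whose energy doubles must pass close to every intermediate level. A covering argument therefore turns the mean-square estimate into a bound for every rollout.

### 2.2 A scalar rollout with the maximal rate

We tune a harmonic oscillator so that its numerical period is exactly $N\asymp1/h$ cells, and add a small ripple that is periodic in $\log|x|$. The motion from one period to the next then follows an averaged Hamiltonian.

A single resonance gives a Hamiltonian of the form $\cos\sigma\cos\vartheta$, where $\sigma$ measures log-amplitude and $\vartheta$ measures phase. Its orbits are trapped in cells. With two ripple frequencies and a suitable $N$, we instead approximate
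$$\cos\sigma\cos\vartheta+\cos2\sigma\sin\vartheta ,$$
which has an orbit with $\sigma\to\infty$. A fixed point argument converts this orbit into an exactly self-similar solution.

## 3 Discussion

The energy balance of [1] cannot be strengthened to boundedness of rollouts, even for smooth, strongly convex scalar potentials with condition number close to one. For scalar states it can be replaced by the quantitative guarantee of Theorem 2. That guarantee fails for vector states, such as the latent states in the experiments of [1].

These are worst-case results. The extremal potentials depend on $h$, and their third derivatives are not bounded uniformly in $h$, so there is no conflict with backward error analysis. We make no claim about typical trained networks, or about the dissipative and gradient theorems of [1]. We do not track how the constants depend on $m$ and $L$. We also leave open whether the bound $ht^{2/3}$ is attained throughout the range $1\ll t\ll h^{-3/2}$.

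## 4 Methods

Let $\mathcal U_d(m,L)$ be the set of $m$-strongly convex functions $U:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient, $U(0)=0$ and $\nabla U(0)=0$. Positive constants $c,C,h_0$ depend only on $m$ and $L$, and $c,C$ may change from line to line. We always assume $0<h\le h_0$.

We apply the scheme of [1] to $\ddot u=-\nabla U(u)$ on a uniform mesh $t_k=kh$. Its unknowns are cell values $u_k$, nodal velocities $J_k$ and nodal traces $\lambda_k$, which agree with the mortars at the ends of each rollout domain. As shown in Appendix B, the scheme is uniquely solvable and reads
$$
u_k=\lambda_k+\tfrac h6(2J_k+J_{k+1}),\qquad
\lambda_{k+1}=\lambda_k+\tfrac h2(J_k+J_{k+1}),\qquad
J_{k+1}=J_k-h\nabla U(u_k). \tag{1}
$$
A *rollout* is a solution of (1) with $(\lambda_0,J_0)\ne0$. Its energy is $E_k=\frac12|J_k|^2+U(\lambda_k)$.

**Lemma 1 (Stieltjes balance and the standard bound).** *For $U\in\mathcal U_d(m,L)$, every rollout satisfies*
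$$
\tfrac12|J_n|^2-\tfrac12|J_0|^2+\sum_{k<n}\nabla U(u_k)\cdot(\lambda_{k+1}-\lambda_k)=0,
\qquad |\log(E_n/E_0)|\le Ch\,t_n .
$$

**Remark 1.** In [1] the sum is written with increments of the cell values. The exact identity uses increments of the traces, because these are the integrals of $J$ over the cells. None of our proofs relies on a theorem of [1].

The next two theorems are the main results.

**Theorem 2 (Scalar energy bound).** *For every $U\in\mathcal U_1(m,L)$, every rollout and every $n\ge0$,*
$$
|\log(E_n/E_0)|\le C\big(h\,t_n^{2/3}+h^{3/2}t_n\big).
$$

**Theorem 3 (Scalar growth at the maximal rate).** *For every $h\le h_0$ there are a $C^\infty$ potential $U\in\mathcal U_1(m,L)$ and a rollout such that*
$$
E_n\ge c\,\exp(c\,h^{3/2}t_n)\,E_0\qquad\text{for all }n\ge0 .
$$

In higher dimensions, the bound of Lemma 1 already has the right order.

**Theorem 4 (Growth for vector states).** *For every $d\ge2$ and $h\le h_0$ there are a $C^\infty$ potential $U\in\mathcal U_d(m,L)$ and a rollout such that $E_n\ge c\exp(c\,h\,t_n)E_0$ for all $n\ge0$.*

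Combining the upper and lower bounds gives the following.

**Corollary 5 (Doubling time).** *The least $t_n$ for which some $U\in\mathcal U_d(m,L)$ has a rollout with $E_n\ge2E_0$ is comparable to $h^{-3/2}$ if $d=1$, and to $h^{-1}$ if $d\ge2$.*

**Remark 2.** The first equation of (1) is $u_k=\lambda_k+\frac h2J_k+bh(J_{k+1}-J_k)$ with $b=\frac16$. All proofs apply to any $b\in[0,\frac14]$, with $bh^2$ in place of $h^2/6$ in Lemma 6. The case $b=0$ is position Störmer–Verlet, and $b=\frac14$ is the implicit midpoint rule.

## 5 Data and code availability

The proofs use no data and no computation.

## Appendix A. Analytic fundamentals

**Trapezoidal error.** Let $\psi(s)=s-\lfloor s\rfloor-\frac12$, so that $\psi(s)=-\sum_{n\ne0}e^{2\pi ins}/(2\pi in)$ in $L^2_{\rm loc}$. For Lipschitz $F$ and $s_k=s_0+kh$, integration by parts gives
$$
\frac h2\sum_{k<K}\big(F(s_k)+F(s_{k+1})\big)-\int_{s_0}^{s_K}F
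=h\int_{s_0}^{s_K}\psi\Big(\frac{s-s_0}h\Big)F'(s)\,ds. \tag{2}
$$

**Van der Corput's lemma** [14, Chapter VIII]. Let $\phi$ be real and smooth on an interval, with $|\phi^{(k)}|\ge M>0$. Suppose that $k=2$, or that $k=1$ and $\phi'$ is monotone. Then
$$\Big|\int Be^{i\phi}\Big|\le CM^{-1/k}\Big(\sup|B|+\int|B'|\Big).$$

**Stationary phase** [14, Chapter VIII]. Let $B\in C_c^\infty$, and let $\theta_0$ be the only critical point of a smooth real $\phi$ on its support, with $\phi''(\theta_0)<0$. Then
$$
\int Be^{iN\phi}=\Big(\frac{2\pi}{N|\phi''(\theta_0)|}\Big)^{1/2}B(\theta_0)\,e^{i(N\phi(\theta_0)-\pi/4)}+O(N^{-3/2}).
$$

**Kronecker's theorem.** If $\pi,\Psi_1,\dots,\Psi_r$ are rationally independent, then translation by $2(\Psi_1,\dots,\Psi_r)$ on $(\mathbb R/2\pi\mathbb Z)^r$ is minimal. Hence the positive odd $N$ for which $(N\Psi_1,\dots,N\Psi_r)$ lies in a given nonempty open set form an infinite set with bounded gaps.

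## Appendix B. Discrete model form

On a rollout domain, the scheme of [1] seeks a continuous piecewise linear $J$ and a piecewise constant $u$ such that
$$(J,v)+(u,v')=[\lambda v],\qquad (J',q)=-(\nabla U(u),q)$$
for all $v$ and $q$ in the same two spaces. The bracket is the difference of the endpoint values. Both $J$ and the mortar $\lambda$ are passed on to the next domain.

Testing the first equation with an interior hat function gives
$$
u_{k-1}+\tfrac h6(J_{k-1}+2J_k)=u_k-\tfrac h6(2J_k+J_{k+1}).
$$
Call this common value $\lambda_k$. The endpoint hat functions say that the corresponding one-sided expressions equal the mortars. Together with the second equation, this is (1).

**Lemma 6 (Verlet form).** *Define $W$ through convex conjugates by $W^*=U^*+\frac{h^2}{12}|\cdot|^2$. Put $1/m_h=1/m+h^2/6$ and $1/L_h=1/L+h^2/6$. Then $U\mapsto W$ is a bijection from $\mathcal U_d(m,L)$ onto $\mathcal U_d(m_h,L_h)$, and $U$ is smooth if and only if $W$ is. With $x_k=\lambda_k+\frac h2J_k$, the scheme (1) is equivalent to*
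$$
J_{k+1}=J_k-h\nabla W(x_k),\qquad x_{k+1}=x_k+hJ_{k+1}. \tag{3}
$$
*If $p_k=\frac12(J_k+J_{k+1})$ and $H_k=\frac12|p_k|^2+W(x_k)$, then $H_k=(1+O(h))E_k$.*

*Proof.* Conjugation maps $\mathcal U_d(m,L)$ bijectively onto $\mathcal U_d(1/L,1/m)$ and inverts the gradient. This proves the first claim. It also shows that $x=u+\frac{h^2}6\nabla U(u)$ has a unique solution $u$, with
$$\nabla W(x)=\nabla U(u),\qquad W(x)=U(u)+\tfrac{h^2}{12}|\nabla U(u)|^2.$$
The first and third equations of (1) give $x_k=u_k+\frac{h^2}6\nabla U(u_k)$. The second is $x_{k+1}=x_k+hJ_{k+1}$. This yields (3), and the steps are reversible. The energy comparison follows because $p_k-J_k$ and $u_k-\lambda_k$ are $O(h\sqrt{E_k})$. ∎

**Proof of Lemma 1.** Multiply the third equation of (1) by $\frac12(J_k+J_{k+1})$ and sum to obtain the balance. The same calculation gives
$$
E_{k+1}-E_k=U(\lambda_{k+1})-U(\lambda_k)-\nabla U(u_k)\cdot(\lambda_{k+1}-\lambda_k).
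$$
The points $\lambda_k,\lambda_{k+1},u_k$ lie within $Ch\sqrt{E_k}$ of each other, so $|E_{k+1}-E_k|\le Ch^2E_k$. ∎

## Appendix C. Proofs of theoretical results

### C.1 The scalar energy bound

Let $d=1$ and $f=W'$. For small $h$ we have $W\in\mathcal U_1(m/2,L)$, and (3) becomes
$$
x_{k+1}=x_k+hp_k-\tfrac{h^2}2f(x_k),\qquad p_{k+1}=p_k-\tfrac h2\big(f(x_k)+f(x_{k+1})\big). \tag{4}
$$
The rescaling $W\mapsto A^{-2}W(A\,\cdot)$, $(x,p)\mapsto(x,p)/A$ preserves the class, the scheme and ratios of energies. We may therefore normalize the energy at any one index.

Let $X_E^\pm$ solve $X''=-f(X)$ with $X(0)=0$ and $X'(0)=\pm\sqrt{2E}$. Let $T_E^\pm$ be its first positive zero. Sturm comparison gives
$$\pi/\sqrt L\le T_E^\pm\le\bar T:=\pi\sqrt{2/m}.$$

These half-periods are uniformly Lipschitz in $E\in[\frac12,3]$. Indeed, if $\Xi$ is the inverse of $\sqrt{2W}$ on $[0,\infty)$, then
$$T_E^+=2\int_0^{\pi/2}\Xi'(\sqrt{2E}\sin\theta)\,d\theta.$$
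Since $\Xi'(y)=y/f(\Xi(y))$, we have $|\Xi''(y)|\le C/y$ almost everywhere, which gives the claim. The other sign follows by reflection.

For an exact solution $X$ and a grid $s_k=s_0+kh$, set
$$
q(t)=h\int_0^t\psi\Big(\frac{s-s_0}h\Big)(f\circ X)'(s)\,ds .
$$
If $X$ has energy at most $3$, then $q$ is $Ch$-Lipschitz.

**Lemma 7 (Comparison with an exact solution).** *Let $X$ have energy at most $3$, let $(x_k,p_k)$ solve (4), and put $\xi_k=|x_k-X(s_k)|+|p_k-X'(s_k)|$. If $Kh\le\bar T+1$, then*
$$
\xi_K\le C\Big(\xi_0+h^2+|q(s_0)|+|q(s_K)|+\int_{s_0}^{s_K}|q|\Big).
$$

*Proof.* Insert $(X(s_k),X'(s_k))$ into (4). The first equation has defect $O(h^3)$, because $f\circ X$ is Lipschitz. By (2), the second has defect $q(s_{k+1})-q(s_k)$. Sum the error equations before taking absolute values:
$$
\xi_k\le b_k+Ch\sum_{i\le k}\xi_i,\qquad b_k:=\xi_0+Ch^2+|q(s_k)-q(s_0)| .
$$
The discrete Gronwall inequality gives $\xi_K\le C(b_K+h\sum_{i\le K}b_i)$. Replacing $h\sum_{i<K}|q(s_i)|$ by the integral costs $O(h^2)$. ∎

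**Remark 3.** Suppose that $f'$ has total variation $V$. Then $(f\circ X)'$ has variation at most $C(1+V)$ on $[0,\bar T+1]$. Since $\psi$ has a bounded primitive, integration by parts gives $|q|\le C(1+V)h^2$ there. Lemma 7 and rescaling then bound the exponential growth rate by $C(1+V)h^2$. This covers the two-slope forces of [5, 6].

The next lemma needs no assumption on the variation of $f'$.

**Lemma 8 (Mean-square quadrature error).** *There is a measurable function $Q$ on $[\frac12,3]$ with $\int Q^2\le Ch^3$ such that, for $X=X_E^\pm$, $T=T_E^\pm$ and every grid offset $s_0$,*
$$
|q(T)|+\int_0^T|q|\le Q(E).
$$

*Proof.* By reflection it suffices to treat the sign $+$. For $\nu>0$, put
$$
Z(t)=\int_0^te^{i\nu s}(f\circ X)'(s)\,ds,\qquad R_\nu(E)=|Z(T)|+\int_0^T|Z| .
$$
By the Fourier series of $\psi$, we may take $Q=h\sum_{n\ge1}n^{-1}R_{2\pi n/h}$. We will prove
$$
\|R_\nu\|_{L^2[1/2,3]}\le C\nu^{-1/2}. \tag{5}
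$$
This gives $\|Q\|_2\le Ch^{3/2}\sum n^{-3/2}$, as required.

*Step 1: position as the variable.* Let $x_E,b_0>0$ satisfy $W(x_E)=E$ and $W(b_0)=4$. Note that $b_0\le C$. For $0\le x<x_E$, define the speed and the travel time
$$
v(x,E)=\sqrt{2(E-W(x))},\qquad \Phi(x,E)=\int_0^x\frac{dy}{v(y,E)} .
$$
For $0\le b\le b_0$, let
$$Y(b,E)=\int_0^{\min(b,x_E)}e^{i\nu\Phi(x,E)}f'(x)\,dx.$$
On the outgoing branch, $Z(t)=Y(X(t),E)$. On the returning branch the time is $T-\Phi$, so
$$
Z(t)=Y(b_0,E)-e^{i\nu T}\,\overline{\big(Y(b_0,E)-Y(X(t),E)\big)} .
$$
Consequently
$$
R_\nu(E)\le C|Y(b_0,E)|+2\int_0^{x_E}|Y(b,E)|\,\frac{db}{v(b,E)}. \tag{6}
$$

*Step 2: localizing the kinetic energy.* Choose a smooth $\chi\ge0$ supported in $[\frac12,2]$ with $\sum_{r\in2^{\mathbb Z}}\chi(w/r)=1$ for $w>0$. Insert the factor $\chi((E-W(x))/r)$ into the integrand of $Y$ and call the result $Y_r$. Then $Y=\sum_{r\le8}Y_r$, where $r$ is dyadic. We claim that, for each fixed $b$,
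$$
\int_{1/2}^3|Y_r(b,E)|^2\,dE\le Cr^{3/2}\nu^{-1}. \tag{7}
$$

Let $\chi_0\ge0$ be smooth, supported in $[\frac14,4]$ and equal to $1$ on $[\frac12,3]$. Expanding the square bounds the left side of (7) by $L^2\iint_{[0,b_0]^2}|K(x,x')|\,dx\,dx'$, where
$$
K(x,x')=\int\chi_0(E)\,\chi\Big(\frac{E-W(x)}r\Big)\chi\Big(\frac{E-W(x')}r\Big)e^{i\nu(\Phi(x,E)-\Phi(x',E))}\,dE .
$$

Suppose that $x'<x$ and $K(x,x')\neq0$. Since $W$ is increasing, $w_y:=(W(x)-W(y))/r$ lies in $[0,\frac32]$ for all $y\in[x',x]$. Substitute $E=W(x)+rs$. The amplitude is then supported in $s\in[\frac12,2]$ and bounded in $C^2$. The phase equals $\nu r^{-1/2}(x-x')\phi(s)$, where
$$
\phi(s)=\frac1{x-x'}\int_{x'}^x\big(2(s+w_y)\big)^{-1/2}dy .
$$
On $[\frac12,2]$ we have $\phi'\le-c$ and $|\phi''|+|\phi'''|\le C$. Two integrations by parts in $s$, together with the trivial bound, give
$$
|K(x,x')|\le Cr\big(1+\nu r^{-1/2}|x-x'|\big)^{-2}.
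$$
Integrating in $x$ and $x'$ proves (7).

*Step 3: summation.* If $E-W(b)<r/2$, then $Y_r(b,E)=Y_r(b_0,E)$. Otherwise $v(b,E)\ge\sqrt r$. Since $\int_0^{x_E}db/v=T/2$, the contribution of $Y_r$ to (6) is at most
$$
C|Y_r(b_0,E)|+2r^{-1/2}\int_0^{b_0}|Y_r(b,E)|\,db .
$$
By (7) and Minkowski's inequality, this has $L^2$ norm at most $Cr^{1/4}\nu^{-1/2}$. Summing over dyadic $r\le8$ proves (5). ∎

**Proof of Theorem 2.**

*Step 1: numerical half-periods.* Apply Lemma 7 with $s_0=0$ and $\xi_0=0$, use $|q|\le Ch$, and rescale. For a time $\bar T+1$ after any index $k$, the numerical solution stays within $C_0h\sqrt{H_k}$ of the exact solution through $(x_k,p_k)$. During that time its energy is $(1+O(h))H_k$.

Call $k$ *central* if $|x_k|\le C_1h\sqrt{H_k}$, where $C_1=2(C_0+2)$. If the exact solution through $(x_k,p_k)$ vanishes within time $\bar T+1$, then the last grid index at or before that zero is central. In particular, there is a central index $k_0$ with $k_0h\le\bar T$.

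Given a central index $k_j$, write $\mathcal E_j=H_{k_j}$. The exact solution through $(x_{k_j},p_{k_j})$ has speed at least $\sqrt{\mathcal E_j}$ as long as $|X|\le C_1h\sqrt{\mathcal E_j}$. It therefore equals $X_{\mathcal E_j}^\pm(s_0+\cdot)$ for some sign and some $|s_0|\le C_1h$. Define
$$k_{j+1}=k_j+\big\lfloor(T^\pm_{\mathcal E_j}-s_0)/h\big\rfloor.$$
This index is central, and
$$
c\le(k_{j+1}-k_j)h\le\bar T+1,\qquad D_j:=|\mathcal E_{j+1}-\mathcal E_j|\le Ch\,\mathcal E_j .
$$

*Step 2: a large energy change makes $Q$ large on an interval.* Suppose that $\mathcal E_j\in[1,2]$ and $|E-\mathcal E_j|\le D_j$. Apply Lemma 7 from $k_j$ to $k_{j+1}$ with $X=X_E^\pm$, keeping the sign and the offset $s_0$ of Step 1.

We have $\xi_0\le C|E-\mathcal E_j|$, $s_0=O(h)$ and $s_K=T_E^\pm+O(h)$. Since $q(0)=0$ and $q$ is $Ch$-Lipschitz, moving the endpoints to $0$ and $T_E^\pm$ costs $O(h^2)$. Also $|\mathcal E_{j+1}-E|\le C\xi_K$. Lemma 8 now gives a constant $C_2\ge1$ with
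$$
D_j\le C_2\big(|E-\mathcal E_j|+h^2+Q(E)\big).
$$
Hence, if $D_j>4C_2h^2$,
$$
Q(E)\ge \frac{D_j}{2C_2}\qquad\text{whenever }|E-\mathcal E_j|\le \frac{D_j}{4C_2}. \tag{8}
$$

*Step 3: covering.* Suppose that $P\le h^{-3/2}$ and $\mathcal E_0,\dots,\mathcal E_{P-1}\in[1,2]$. The intervals $[\mathcal E_j-D_j,\mathcal E_j+D_j]$ with $j<P$ lie in $[\frac12,3]$ and cover the segment between $\mathcal E_0$ and $\mathcal E_P$.

Those with $D_j\le4C_2h^2$ have total length at most $8C_2h^2P$. Among the others, Vitali's lemma selects a disjoint subfamily $\mathcal J$ whose triples cover their union. By (8) and Lemma 8,
$$
\sum_{j\in\mathcal J}D_j^3\le C\int Q^2\le Ch^3 .
$$
Hölder's inequality gives
$$
|\mathcal E_P-\mathcal E_0|\le8C_2h^2P+6\sum_{j\in\mathcal J}D_j\le C_3hP^{2/3}. \tag{9}
$$

*Step 4: iteration.* Rescale so that $\mathcal E_0=\frac32$, and choose $c_1\in(0,1]$ with $C_3c_1^{2/3}<\frac12$. By (9), the sequence $\mathcal E_j$ cannot first leave $[1,2]$ at an index $P\le c_1h^{-3/2}$. So $|\log(\mathcal E_P/\mathcal E_0)|\le ChP^{2/3}$ for all such $P$.

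For larger $P$, split the half-periods into blocks of length $\lfloor c_1h^{-3/2}\rfloor$ and rescale at the start of each block. This gives, for all $P$,
$$|\log(\mathcal E_P/\mathcal E_0)|\le C(hP^{2/3}+h^{3/2}P).$$

The interval $[0,t_n]$ contains at most $Ct_n$ complete half-periods. The incomplete ones at its ends, and the passage from $H_k$ to $E_k$, contribute $O(h)$. This proves the theorem for $t_n\ge1$. For $t_n\le1$ it follows from Lemma 1. ∎

### C.2 Scalar growth at the maximal rate

We first study a model flow. We then show that it approximates the period map of (3) for a suitable potential. Define
$$
\mathcal H_*(\sigma,\vartheta)=\cos\sigma\cos\vartheta+\cos2\sigma\sin\vartheta,\qquad
V_\mu=(\partial_\vartheta\mathcal H_*,\ \mu-\partial_\sigma\mathcal H_*).
$$

**Lemma 9 (A crossing that survives perturbation).** *There are absolute constants $T_*,R,\eta,P_0>0$ and a closed disc $\mathcal B\subset[T_*/2,2T_*]\times[-1,1]$ with the following property. Let $P\ge P_0$. Suppose that $y_0,\dots,y_P\in\mathbb R^2$ depend continuously on $(T,\mu)\in\mathcal B$, that $y_0=(0,-\pi/4)$, and that*
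$$
\big|y_{n+1}-y_n-\tfrac TPV_\mu(y_n)\big|\le\eta\tfrac TP
$$
*whenever $y_n$ lies in the strip $|\vartheta|\le R$. Then all $y_n$ are bounded by an absolute constant, and $y_P=(2\pi,-\pi/4)$ for some $(T,\mu)\in\mathcal B$.*

*Proof.* The function $\cos\sigma+i\cos2\sigma$ never vanishes. Write it as $\rho(\sigma)e^{i\beta(\sigma)}$, with $\rho>0$, $\beta$ smooth and $\beta(0)=\pi/4$. The function is even, so $\beta$ is even. Thus $\beta(\pi)=\beta(-\pi)$, and $\beta$ is $2\pi$-periodic.

We have $\mathcal H_*=\rho\cos(\vartheta-\beta)$. The curve $\vartheta=\beta(\sigma)-\pi/2$ is therefore an orbit of $V_0$, on which $\mathcal H_*=0$ and $\dot\sigma=\rho$. It runs from $y_0$ to $y_*:=(2\pi,-\pi/4)$ in time $T_*:=\int_0^{2\pi}d\sigma/\rho$.

Let $\Theta(T,\mu)$ be the time-$T$ image of $y_0$ under the flow of $V_\mu$. This flow conserves $\mathcal H_*-\mu\sigma$. Differentiating that relation at $(T_*,0)$ gives
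$$\nabla\mathcal H_*\cdot\partial_T\Theta=0,\qquad \nabla\mathcal H_*\cdot\partial_\mu\Theta=2\pi.$$
Since $\partial_T\Theta\ne0$, the derivative of $\Theta$ is invertible there. So $\Theta$ maps a small closed disc $\mathcal B$ about $(T_*,0)$ homeomorphically onto a set containing a closed disc of some radius $\eta_1>0$ about $y_*$.

Take $\eta\le1$ and $R=1+14T_*$. Since $|V_\mu|\le6$, induction gives $|y_n-y_0|\le14T_*$, so all $y_n$ lie in the strip. The usual error estimate for Euler's method gives $|y_P-\Theta|\le C(\eta+1/P)$ on $\mathcal B$. Choose $\eta$ and $P_0$ so that this is at most $\eta_1$. Then
$$b\mapsto\Theta^{-1}\big(y_*+\Theta(b)-y_P(b)\big)$$
maps $\mathcal B$ continuously into itself. By Brouwer's theorem it has a fixed point, and there $y_P=y_*$. ∎

For $a>0$, $d_1,d_2\in\mathbb C$ and odd $N\ge3$, define
$$
I(\xi,n)=\int_0^{\pi/2}(\cos\theta)^{2+i\xi}\cos n\theta\,d\theta,
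$$
$$
\mathcal H_N(\sigma,\vartheta)=8\sqrt N\,\operatorname{Re}\sum_{\ell=1}^2d_\ell e^{i\ell\sigma}\sum_{j\ge1\text{ odd}}I(\ell aN,jN)\cos\Big(\frac{j\pi}4+\frac{j\vartheta}a\Big). \tag{10}
$$
This will be the averaged Hamiltonian of our potential.

**Lemma 10 (Selection of phases).** *There are $a,d_1,d_2$ and an infinite set $\mathcal A$ of odd integers $N\ge3$, with bounded gaps, such that the functions $\mathcal H_N$, $N\in\mathcal A$, are uniformly bounded in $C^1(\mathbb R^2)$ and satisfy $|\nabla\mathcal H_N-\nabla\mathcal H_*|\le\eta/2$ on the strip $|\vartheta|\le R$.*

*Proof.*

*Step 1: the coefficients.* Fix $b>0$ and $j\ge1$. By symmetry,
$$
I(bN,jN)=\frac12\int_{-\pi/2}^{\pi/2}\cos^2\theta\;e^{iN(b\log\cos\theta+j\theta)}d\theta .
$$
The phase has one critical point, $\tan\theta=j/b$, and its second derivative is $-b\sec^2\theta$. Use stationary phase near that point and van der Corput's lemma with $k=1$ elsewhere. As $N\to\infty$,
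$$
\sqrt N\,I(bN,jN)=\sqrt{\frac\pi2}\,\frac{b^{5/2}}{(b^2+j^2)^{3/2}}\,e^{i(N\Psi(b,j)-\pi/4)}+o(1), \tag{11}
$$
where
$$\Psi(b,j)=j\arctan(j/b)-\tfrac b2\log(1+j^2/b^2).$$

We also need a bound that is uniform in $j$. Let $p=2+i\xi$. Integrating the derivative of $\cos^{p+1}\theta\,\sin((n+1)\theta)$ over $[0,\pi/2]$ gives
$$(p+n+2)I(\xi,n+2)=(p-n)I(\xi,n).$$
It follows that
$$
|I(\xi,n)|^2\big((n-2)^2+\xi^2\big)\big(n^2+\xi^2\big)\big((n+2)^2+\xi^2\big)
$$
has the same value for all odd $n\ge1$. Compare $n=jN$ with $n=N$, and use (11) for the latter. For odd $j$ and odd $N\ge3$ we obtain
$$
\sqrt N\,|I(bN,jN)|\le C_b\,j^{-3}. \tag{12}
$$

*Step 2: the desired phases.* Let $\gamma>0$. For odd $j$ with $j/a\notin[1,1+\gamma]$, set $\zeta_{j,1}=\zeta_{j,2}=1$. For the remaining odd $j$, set
$$
\zeta_{j,1}=\sqrt2\cos(j\pi/4),\qquad\zeta_{j,2}=-\sqrt2\sin(j\pi/4).
$$
All these numbers are $\pm1$. With $c_\ell=2\sqrt2\,(\ell^2+1)^{3/2}/\gamma$, define
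$$
F_\ell(\vartheta)=\frac{c_\ell}a\sum_{j\ge1\text{ odd}}\zeta_{j,\ell}\,(\ell^2+j^2/a^2)^{-3/2}\cos\Big(\frac{j\pi}4+\frac{j\vartheta}a\Big).
$$

For fixed $y$, average $\zeta_{j,\ell}\cos(j\pi/4+y)$ over the four odd residues modulo $8$. Outside the band $j/a\in[1,1+\gamma]$ the average is $0$. Inside, it is $(\cos y)/\sqrt2$ for $\ell=1$ and $(\sin y)/\sqrt2$ for $\ell=2$.

Each residue class contributes a Riemann sum in $u=j/a$ with mesh $8/a$. The terms with $u>M$ contribute $O(1/M)$ in $C^1$, uniformly for $a\ge1$. As $a\to\infty$ with $\gamma$ fixed, we therefore have, in $C^1[-R,R]$,
$$
F_1\to\frac1\gamma\int_1^{1+\gamma}\Big(\frac2{1+u^2}\Big)^{3/2}\cos u\vartheta\,du,\qquad
F_2\to\frac1\gamma\int_1^{1+\gamma}\Big(\frac5{4+u^2}\Big)^{3/2}\sin u\vartheta\,du .
$$
As $\gamma\to0$, these limits tend to $\cos\vartheta$ and $\sin\vartheta$ in $C^1[-R,R]$. Fix $\gamma$ small enough that, for all large $a$, the function
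$$\widetilde{\mathcal H}=F_1(\vartheta)\cos\sigma+F_2(\vartheta)\cos2\sigma$$
satisfies $|\nabla\widetilde{\mathcal H}-\nabla\mathcal H_*|\le\eta/4$ on the strip.

*Step 3: realizing the phases.* Direct differentiation gives
$$
\frac{d^2}{da^2}\Psi(\ell a,j)=\frac\ell a-\frac{\ell a}{a^2+(j/\ell)^2}.
$$
For odd $j\ge1$ and $\ell\in\{1,2\}$, the poles $\pm ij/\ell$ are all distinct. So every nontrivial finite rational combination of the functions $a\mapsto\Psi(\ell a,j)$ is analytic and nonconstant on $(0,\infty)$. Each such combination takes values in $\pi\mathbb Q$ at only countably many points. We can therefore fix a large $a$ for which $\pi$ and all the numbers $\Psi(\ell a,j)$ are rationally independent.

Set
$$d_\ell=e^{i\pi/4}c_\ell\,\ell^{-5/2}(32\pi a)^{-1/2}.$$
By (11), for each fixed $j$,
$$
8\sqrt N\,d_\ell I(\ell aN,jN)=\frac{c_\ell}a(\ell^2+j^2/a^2)^{-3/2}e^{iN\Psi(\ell a,j)}+o(1).
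$$
By (12), the series (10) converges in $C^1(\mathbb R^2)$ uniformly in $N$, and its sum is uniformly bounded there. Choose $j_0$ so that the terms with $j>j_0$ contribute at most $\eta/16$ to each of $|\nabla\mathcal H_N|$ and $|\nabla\widetilde{\mathcal H}|$.

Kronecker's theorem gives a set of odd $N$, with bounded gaps, on which $e^{iN\Psi(\ell a,j)}$ is as close as we wish to $\zeta_{j,\ell}$ for all odd $j\le j_0$ and both $\ell$. After discarding finitely many $N$, we have $|\nabla\mathcal H_N-\nabla\widetilde{\mathcal H}|\le\eta/4$ on this set. ∎

From now on $a,d_1,d_2$ are fixed absolute constants. For $N\in\mathcal A$, $\varepsilon>0$ and $|\mu|\le1$, put $\alpha=2\pi/N$ and $\Lambda=e^{2\pi/(aN)}$. Define
$$
G(x)=\frac{\varepsilon}{N^2}\,x|x|\operatorname{Re}\sum_{\ell=1}^2d_\ell|x|^{i\ell aN},\qquad
g(x)=G'(x)-\frac{a\varepsilon\mu}{\pi N^{3/2}}\,x ,
$$
with $G(0)=0$. Then
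$$
|G'(x)|\le C\varepsilon|x|/N,\qquad\operatorname{Lip}(g)\le C\varepsilon,\qquad g(\Lambda x)=\Lambda g(x). \tag{13}
$$
Define the potential $W$ by $W(0)=0$ and
$$
h^2W'(x)=(2-2\cos\alpha)\,x+\alpha\sin\alpha\;g(x). \tag{14}
$$

With $x_{-1}=x_0-hJ_0$, the scheme (3) reads $x_{k+1}-2x_k+x_{k-1}=-h^2W'(x_k)$. In the variable
$$z_k=x_k+i\,\frac{x_k\cos\alpha-x_{k-1}}{\sin\alpha}$$
it becomes
$$
z_{k+1}=e^{-i\alpha}\big(z_k-i\alpha\,g(\operatorname{Re}z_k)\big). \tag{15}
$$
On the universal cover of $\mathbb C\setminus\{0\}$ we use coordinates $(\sigma,\vartheta)$ defined by
$$
z=\exp\Big(\frac{\sigma+i\vartheta}{aN}+\frac{i\pi}{4N}\Big). \tag{16}
$$

**Lemma 11 (The period map).** *Let $N\in\mathcal A$, let $\varepsilon$ be smaller than a suitable absolute constant, and let $z_0$ have coordinates $(\sigma,\vartheta)$. Then $|e^{ik\alpha}z_k-z_0|\le C\varepsilon N^{-3/2}|z_0|$ for $0\le k\le N$, and*
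$$
aN\log\frac{z_N}{z_0}=\frac{a^2\varepsilon}{\sqrt N}\Big(\partial_\vartheta\mathcal H_N+i(\mu-\partial_\sigma\mathcal H_N)+O(\varepsilon+1/N)\Big).
$$
*Here the logarithm is the principal one, and the derivatives are evaluated at $(\sigma,\vartheta)$.*

*Proof.* For $w=e^{s+i\varphi}$, set
$$S_k(w)=\alpha\sum_{r=0}^{k-1}e^{ir\alpha}g\big(\operatorname{Re}(we^{-ir\alpha})\big).$$

*Step 1: partial sums.* We claim that
$$
|S_k(w)|\le C\varepsilon N^{-3/2}|w|\qquad(0\le k\le N). \tag{17}
$$
The linear part of $g$ clearly satisfies this bound.

For the part $G'$, we use the following estimate. Let $b\in\{\pm a,\pm2a\}$ and $n\in\mathbb Z$, and let $B(\theta)$ be $e^{i\theta}\cos\theta$ or $e^{i\theta}\sin\theta$. On any open interval where $\cos\theta\ne0$,
$$
\Big|\int B(\theta)e^{iN(b\log|\cos\theta|+n\theta)}d\theta\Big|\le\frac{C}{(1+|n|)\sqrt N}. \tag{18}
$$
Indeed, where $|b\tan\theta|<|n|/2$, the derivative of the phase is monotone and has modulus at least $N|n|/2$. The rest consists of at most two intervals, on which the second derivative has modulus $N|b|\sec^2\theta\ge cN(1+n^2)$. Van der Corput's lemma gives (18).

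Now let $A(\theta)=e^{i\theta}G'(|w|\cos\theta)$ and $\theta_r=r\alpha-\varphi$. By (2) and (13),
$$
\alpha\sum_{r<k}A(\theta_r)=\int_{\theta_0}^{\theta_k}A+\alpha\int_{\theta_0}^{\theta_k}\psi\Big(\frac{\theta-\theta_0}\alpha\Big)A'(\theta)\,d\theta+O(\varepsilon N^{-2}|w|).
$$
Split both integrals at the zeros of $\cos\theta$. The first is $O(\varepsilon N^{-3/2}|w|)$, by the formula for $G'$ and (18) with $n=0$.

In the second integral,
$$A'=iA-|w|e^{i\theta}\sin\theta\;G''(|w|\cos\theta).$$
The term $iA$ contributes $O(\varepsilon N^{-2}|w|)$. On each half-line, $G''$ is a combination of the four functions $|x|^{ibN}$ with coefficients $O(\varepsilon)$. Expanding $\psi$ in its Fourier series and applying (18) bounds the remaining term by
$$C\alpha\,\varepsilon|w|N^{-1/2}\sum_{n\ge1}n^{-2}.$$
This proves (17).

*Step 2: freezing the state.* By (15), the points $w_k=e^{ik\alpha}z_k$ satisfy
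$$w_{k+1}=w_k-i\alpha e^{ik\alpha}g\big(\operatorname{Re}(w_ke^{-ik\alpha})\big).$$
Let $\Delta=\max_{k\le N}|w_k-w_0|$. By (13),
$$|w_k-w_0+iS_k(w_0)|\le C\varepsilon\Delta\qquad(0\le k\le N).$$
For small $\varepsilon$, (17) then gives $\Delta\le C\varepsilon N^{-3/2}|w_0|$. This is the first assertion. Since $w_N=z_N$, we also obtain
$$
\log(z_N/z_0)=-iS_N(z_0)/z_0+O(\varepsilon^2N^{-3/2}). \tag{19}
$$

*Step 3: the complete sum.* Let
$$\mathcal K(s,\varphi)=\alpha\sum_{r=0}^{N-1}G\big(e^s\cos(\varphi-r\alpha)\big).$$
The part of $S_N$ coming from $G'$ is the Euclidean gradient of $\mathcal K$ with respect to $w$. For the linear part, $\alpha\sum_{r<N}e^{ir\alpha}\operatorname{Re}(we^{-ir\alpha})=\pi w$. Hence
$$
-iS_N(w)/w=e^{-2s}(\partial_\varphi\mathcal K-i\partial_s\mathcal K)+ia\varepsilon\mu N^{-3/2}. \tag{20}
$$

Since $G$ is odd, the Fourier series of $\theta\mapsto G(e^s\cos\theta)$ contains only the terms $\cos n\theta$ with $n$ odd. Their coefficients are $\frac4\pi\int_0^{\pi/2}G(e^s\cos\theta)\cos n\theta\,d\theta$. Summing over $r$ keeps only the multiples of $N$. Thus
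$$
\mathcal K=8\sum_{j\ge1\text{ odd}}\cos(jN\varphi)\int_0^{\pi/2}G(e^s\cos\theta)\cos(jN\theta)\,d\theta
=\varepsilon N^{-5/2}e^{2s}\,\mathcal H_N(\sigma,\vartheta),
$$
where $\sigma=aNs$ and $N\varphi=\pi/4+\vartheta/a$ by (16). Substitute this into (20), using $\partial_s=aN\partial_\sigma$ and $\partial_\varphi=aN\partial_\vartheta$. The result follows from (19). ∎

**Proof of Theorem 3.**

*Step 1: parameters.* Let $\omega^2=(m+L)/2$. Since $\mathcal A$ has bounded gaps, we may choose $N\in\mathcal A$ with $N=2\pi/(\omega h)+O(1)$. Then $\alpha/h\to\omega$ as $h\to0$.

Let $\varepsilon_0>0$ be a small constant depending only on $m$ and $L$, and set
$$
P=\Big\lceil\frac{T_*\sqrt N}{a^2\varepsilon_0}\Big\rceil .
$$
For $(T,\mu)\in\mathcal B$, take $\varepsilon=T\sqrt N/(a^2P)$. Then $\varepsilon\le2\varepsilon_0$ and $a^2\varepsilon/\sqrt N=T/P$.

*Step 2: a self-similar solution.* Start (15) at the point $z_0$ with coordinates $y_0=(0,-\pi/4)$. Identifying $\mathbb R^2$ with $\mathbb C$, put
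$$y_{n+1}=y_n+aN\log(z_{(n+1)N}/z_{nN}).$$
The point $y_n$ gives coordinates of $z_{nN}$ and depends continuously on $(T,\mu)$.

By Lemmas 10 and 11, the hypotheses of Lemma 9 hold once $\varepsilon_0$ and $h$ are small. For some $(T,\mu)$ we therefore have $y_P=y_0+(2\pi,0)$. By (16), this says that $z_{PN}=\Lambda z_0$. The map (15) commutes with multiplication by $\Lambda$, by (13). Hence
$$
z_{k+PN}=\Lambda z_k\qquad\text{for all }k\ge0. \tag{21}
$$

*Step 3: smoothness and curvature.* By (21), the nonzero positions $x_k$, $k\ge0$, satisfy $|x_k|\ge r_0$ for some $r_0>0$. Fix a smooth function $\chi_1$ that vanishes near $0$ and equals $1$ outside $(-\frac12,\frac12)$. In the definition of $g$, replace $G'(x)$ by $\chi_1(x/r_0)G'(x)$.

The new $g$ is smooth and takes the same value at every $x_k$, so the solution is unchanged. The first bound in (13) shows that it still satisfies $\operatorname{Lip}(g)\le C\varepsilon_0$, with $C$ independent of $r_0$. By (14),
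$$|W''-\omega^2|\le C\varepsilon_0+o(1)\qquad\text{as }h\to0 .$$
Take $\varepsilon_0$ and then $h_0$ so small that the right side is at most $(L-m)/4$ and $W\in\mathcal U_1(m_h,L_h)$. Lemma 6 provides a smooth $U\in\mathcal U_1(m,L)$ and a rollout corresponding to $(x_k)$.

*Step 4: the rate.* We have
$$\operatorname{Im}z_k=\frac{h}{\sin\alpha}J_k-x_k\tan\frac\alpha2,$$
so $E_k\asymp|z_k|^2$. Lemmas 9 and 11 give $|z_k|\asymp|z_0|$ for $0\le k\le PN$. With (21), this yields
$$
E_n\ge c\,\Lambda^{2n/(PN)}E_0=c\exp\Big(\frac{4\pi\,t_n}{aPN^2h}\Big)E_0 .
$$
Since $P\asymp\sqrt N$ and $N\asymp1/h$, the coefficient of $t_n$ is at least $ch^{3/2}$. ∎

### C.3 Vector states

**Proof of Theorem 4.** Identify $\mathbb R^2$ with $\mathbb C$. Let $\omega^2=(m+L)/2$, $N=\lceil2\pi/(\omega h)\rceil$ and $\alpha=2\pi/N$. For a small constant $\varepsilon>0$, put $\zeta=e^{\varepsilon h^2+i\alpha}$, and define real numbers $\Omega,\kappa$ by
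$$\Omega+i\kappa=(2-\zeta-\zeta^{-1})/h^2.$$
As $h\to0$, we have $\Omega\to\omega^2$ and $|\kappa|N\to4\pi\varepsilon$.

With $\chi_1$ as above, set
$$
W(x)=\frac\Omega2|x|^2+\frac\kappa N\,\chi_1(|x|)\,|x|^2\sin(N\arg x).
$$
This function is smooth, and the Hessian of its second term has norm at most $C|\kappa|N$. So $W\in\mathcal U_2(m_h,L_h)$ once $\varepsilon$ and $h$ are small.

On the rays $\arg x\in\alpha\mathbb Z$ with $|x|\ge1$, we have $\nabla W(x)=(\Omega+i\kappa)x$. Hence $x_k=\zeta^k$ and $J_k=(\zeta^k-\zeta^{k-1})/h$ solve (3). The rollout given by Lemma 6 satisfies
$$E_k\asymp|x_k|^2=e^{2\varepsilon ht_k}.$$
For $d>2$, add $\frac12\omega^2|x'|^2$ to $W$ in the remaining coordinates $x'$, and start those coordinates at rest at the origin. ∎
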